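# An elementary proof of the optimal orthogonalisation theorem for the lasso in the full-rank linear Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take a linear Gaussian model with an $n\times p$ design of rank $p$ and a known invertible noise covariance. Tardivel, Servien and Concordet proved that, among the linear maps making the columns of the design orthogonal and nonzero, one minimises the volume of the acceptance region of the lasso test and turns the lasso into a soft thresholded maximum likelihood estimator. Their proof cites Anderson's inequality, which rests on the Brunn–Minkowski inequality. This note gives a shorter proof that cites neither. The required comparison of Gaussian rectangles is obtained by squaring a probability: its best constant $C$ is finite and satisfies $C^2\le C$. The same identity shows that every optimal map yields a soft thresholded maximum likelihood estimator.

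**Keywords:** Lasso, Maximum likelihood estimator, Familywise error rate, Gaussian rectangles, Anderson's inequality.

## 1 Introduction

Suppose that we observe

$$Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Gamma), \tag{1}$$

where the $n\times p$ matrix $X$ has rank $p$ and $\Gamma$ is known and invertible. The hypotheses $\mathcal H_i:\beta_i^*=0$ are to be tested with a familywise error rate (FWER) of at most $\alpha\in(0,1)$. The maximum likelihood estimator is

$$\hat\beta^{\rm mle}=MY,\qquad\text{where } M:=\Sigma X^T\Gamma^{-1}\text{ and }\Sigma:=(X^T\Gamma^{-1}X)^{-1}.$$

One can also multiply (1) by a matrix $U$, compute the lasso [Tibshirani, 1996]

$$\hat\beta^U(\lambda)=\underset{\beta\in\mathbb R^p}{\operatorname{argmin}}\left\{\tfrac12\|UY-UX\beta\|^2+\lambda\|\beta\|_1\right\}, \tag{2}$$

and reject $\mathcal H_i$ when the $i$th component is nonzero.

Tardivel, Servien and Concordet [TSC] let $U$ range over the matrices that orthogonalise $X$, and calibrate $\lambda$ at level $\alpha$. Their Theorem 1 states that the volume of the acceptance region is minimised by a matrix $U^*$ for which

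$$\hat\beta_i^{U^*}(\lambda)=\operatorname{sign}(\hat\beta_i^{\rm mle})\left(|\hat\beta_i^{\rm mle}|-\lambda/\delta_i^*\right)_+,\qquad 1\le i\le p,\quad\lambda\ge0, \tag{3}$$

with positive weights $\delta_i^*$. The same authors later studied closed forms of the transformed lasso and SLOPE [Tardivel et al., 2020], and tests derived from rectangles of minimal volume [Tardivel et al., 2021].

The difficult point is to exclude the matrices $U$ whose least squares estimator differs from $\hat\beta^{\rm mle}$. For this, [TSC] cites the Gauss–Markov theorem and the inequality of Anderson [1955]. Here we prove directly that shifting a centred rectangle cannot increase its probability under a centred nondegenerate Gaussian law.

The two devices in that proof are borrowed. The first is the rotation of two independent copies by $45^\circ$, used by Brascamp and Lieb [1975] and by Schechtman et al. [1998]. Recent uses appear in Cordero-Erausquin et al. [2026, Section 7] and, for translated convex sets, in Al-Ghattas and Gamarnik [2026, Section 2.6]. The second is to study a best constant by applying an inequality to a doubled version of itself, as in Lieb [1990] and in an argument of Ball presented by Bennett et al. [2008]. To my knowledge, their combination below has not appeared as a proof of the rectangle inequality.

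Section 2 recalls the lasso for orthogonal columns. Section 3 states the theorem and a complement on all minimisers. Section 4 compares the proof with earlier ones, and Section 5 concludes. Appendix 1 constructs $U^*$, and Appendix 2 contains all the proofs.

## 2 Designs with orthogonal columns

Let $G$ be the set of matrices $U$ with $n$ columns, and any number of rows, such that

$$D_U:=(UX)^TUX=\operatorname{diag}(d_1(U),\dots,d_p(U))\quad\text{with every } d_i(U)>0.$$

Positivity is implicit in [TSC], where these numbers are denominators. For $U\in G$, the least squares estimator of the transformed model is

$$\hat\beta^{\rm ols}(U)=L_UY,\qquad L_U:=D_U^{-1}(UX)^TU.$$

Note that $L_UX=MX=Id_p$. The following closed form is classical.

**Proposition 1** *For $U\in G$, $\lambda\ge0$ and $1\le i\le p$,*

$$\hat\beta_i^U(\lambda)=\operatorname{sign}(\hat\beta_i^{\rm ols}(U))\left(|\hat\beta_i^{\rm ols}(U)|-\lambda/d_i(U)\right)_+.$$

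## 3 General case: the optimal orthogonalisation

For $U\in G$, let $\lambda_0^U$ be the $1-\alpha$ quantile of $\max_i d_i(U)|(L_U\varepsilon)_i|$, that is, the smallest number bounding this variable with probability at least $1-\alpha$. Put

$$b_i(U):=\frac{\lambda_0^U}{d_i(U)},\qquad \phi(U):=\prod_{i=1}^p b_i(U).$$

By Proposition 1, the lasso tuned at $\lambda_0^U$ rejects no hypothesis exactly when $\hat\beta^{\rm ols}(U)$ lies in $\prod_i[-b_i(U),b_i(U)]$. This acceptance region has volume $2^p\phi(U)$.

**Theorem 1 (Tardivel, Servien and Concordet)** *In model (1), with $X$ of rank $p$, $\Gamma$ invertible and $\alpha\in(0,1)$, there are $U^*\in G$ and $\delta^*\in(0,+\infty)^p$ such that*

$$\phi(U^*)\le\phi(U)\quad\text{for all }U\in G,$$

*and the lasso $\hat\beta^{U^*}$ is given by (3).*

The proof in [TSC] establishes (3) for one particular minimiser. The next statement, which is not needed for Theorem 1, extends it to all of them.

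**Proposition 2** *Under the same assumptions, every minimiser $U$ of $\phi$ on $G$ satisfies $L_U=M$. Its lasso is therefore given by (3) with the weights $d_i(U)$.*

## 4 Comparison with other proofs

The proof in [TSC] is the only earlier proof of the whole theorem known to me. Its three tasks are handled as follows.

| Task | In [TSC] | Here |
|---|---|---|
| Reach $\hat\beta^{\rm mle}$ within $G$ | Basis completion and block matrix calculations (their Lemma 1) | The identity $MX=Id_p$ |
| Attain the minimum | Homogeneity, monotonicity and continuity of a quantile, then normalisation and a boundary estimate (their Lemmas A and B) | A product has compact sublevel sets |
| Exclude the other matrices | The Gauss–Markov theorem and Anderson's inequality, both cited (their Lemmas C and 2) | One covariance calculation and the squaring identity (5) |

The first two rows are economies of presentation. The matrix constructed below is, up to a positive factor, a matrix $V_{\delta^*}$ of [TSC]. The minimisation over half-widths is essentially their problem (6), which they introduce after the theorem in order to compute $\delta^*$. Starting from that problem removes the need for any regularity of the quantile.

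The main change is in the third row. The covariance calculation is the usual one behind the Gauss–Markov theorem, and Lemma 1 below is a special case of Anderson's inequality. Anderson's proof applies the Brunn–Minkowski inequality to intersections with level sets of the density. The other standard route uses the theorem of Prékopa [1973] that marginals preserve log-concavity. Elementary proofs of that theorem, including the rotation proof of Brascamp and Lieb [1975], treat general log-concave functions one integration variable at a time. The proof below stays with rectangles and a single Gaussian law. It needs no volume inequality, no log-concavity and no induction on the dimension.

## 5 Conclusions

For a design of rank $p$ and an invertible noise covariance, Theorem 1 follows from compactness and from two uses of one fact: uncorrelated jointly Gaussian vectors are independent. The first use shows that every $\hat\beta^{\rm ols}(U)$ equals $\hat\beta^{\rm mle}$ plus an independent noise. The second shows that such a noise cannot improve the coverage of a centred rectangle.

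## 6 Appendix 1: an optimal matrix $U^*$

From now on, absolute values of vectors and inequalities between vectors are taken componentwise. Let $Z:=M\varepsilon$. It has the law $\mathcal N(0,\Sigma)$ with $\Sigma$ invertible, and we write $f$ for its density. For $b,w\in\mathbb R^p$, set

$$F(b,w):=\mathbb P(|Z+w|\le b),\qquad K:=\{b\in\mathbb R^p\mid F(b,0)\ge1-\alpha\}.$$

**Lemma 1** *For all $b,w\in\mathbb R^p$, we have $F(b,w)\le F(b,0)$.*

**Lemma 2** *The set $K$ is contained in $(0,+\infty)^p$, and $\prod_i b_i$ attains its minimum on $K$ at some point $b^*$.*

Theorem 1 will be proved with

$$\delta_i^*:=1/b_i^*,\qquad U^*:=\operatorname{diag}\left(\sqrt{\delta_1^*},\dots,\sqrt{\delta_p^*}\right)M. \tag{4}$$

## 7 Appendix 2: Proofs

**Proof (Proposition 1)** Write $z=L_UY$ and $d_i=d_i(U)$. Up to an additive constant, the strictly convex objective in (2) equals

$$\sum_{i=1}^p\left(\tfrac12d_i\beta_i^2-d_iz_i\beta_i+\lambda|\beta_i|\right).$$

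For fixed $t=|\beta_i|$, the $i$th term is smallest when $z_i\beta_i\ge0$. It then equals $d_i\left(t^2/2-(|z_i|-\lambda/d_i)t\right)$, which is minimal over $t\ge0$ at $t=(|z_i|-\lambda/d_i)_+$. □

**Proof (Lemma 1)** If some $b_i\le0$, both sides vanish. It is therefore enough to show that

$$C:=\sup\left\{F(b,w)/F(b,0)\ \middle|\ b\in(0,+\infty)^p,\ w\in\mathbb R^p\right\}$$

is at most $1$.

*The constant is finite.* Choose $c_1,c_2>0$ such that $f\ge c_1$ on $[-1,1]^p$ and $f(x)\le c_2e^{-\|x\|_1}$ on $\mathbb R^p$. The integral of $e^{-|t|}$ over an interval of length $2b_i$ is at most $2\min(b_i,1)$. Hence, for $b\in(0,+\infty)^p$,

$$F(b,w)\le c_2\prod_{i=1}^p2\min(b_i,1)\le\frac{c_2}{c_1}F(b,0).$$

*The constant satisfies $C^2\le C$.* Let $Z'$ be an independent copy of $Z$. The vectors $S:=(Z+Z')/\sqrt2$ and $R:=(Z-Z')/\sqrt2$ have the law of $Z$. They are jointly Gaussian and uncorrelated, hence independent. Applying $2\max(|x|,|y|)=|x+y|+|x-y|$ in each coordinate gives

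$$\left\{|Z+w|\le b\ \text{ and }\ |Z'+w|\le b\right\}=\left\{|S+\sqrt2\,w|\le\sqrt2\,b-|R|\right\}.$$

Taking probabilities, and conditioning on $R$ on the right, we obtain

$$F(b,w)^2=\mathbb E\,F\left(\sqrt2\,b-|R|,\ \sqrt2\,w\right). \tag{5}$$

Now use the definition of $C$ under the expectation, and then (5) with $w=0$:

$$F(b,w)^2\le C\,\mathbb E\,F\left(\sqrt2\,b-|R|,\ 0\right)=C\,F(b,0)^2.$$

Thus $C^2\le C$. Since $C$ is finite, $C\le1$. □

**Proof (Lemma 2)** The function $F(\cdot,0)$ is the distribution function of $|Z|$, which has a density. It is therefore continuous, and $K$ is closed and nonempty. Let $q>0$ be the smallest of the $1-\alpha$ quantiles of $|Z_1|,\dots,|Z_p|$. If $b\in K$, then $\mathbb P(|Z_i|\le b_i)\ge1-\alpha$, so $b_i\ge q$ for every $i$.

Let $v$ be the value of the product at some point of $K$. The set $\{b\in K\mid\prod_ib_i\le v\}$ is nonempty, closed and contained in $[q,v/q^{p-1}]^p$. The product attains a minimum on this compact set, and this is its minimum on $K$. □

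**Proof (Theorem 1)** Let $U\in G$, and write $L_U\varepsilon=Z+W$ with $W:=(L_U-M)\varepsilon$. Since $L_UX=MX$,

$$\operatorname{cov}(W,Z)=(L_U-M)\Gamma M^T=(L_U-M)X\Sigma=0.$$

The jointly Gaussian vectors $W$ and $Z$ are thus independent. The definition of $\lambda_0^U$ and Lemma 1 give

$$1-\alpha\le\mathbb P\big(|Z+W|\le b(U)\big)=\mathbb E\,F(b(U),W)\le F(b(U),0). \tag{6}$$

Hence $b(U)\in K$, and so $\phi(U)\ge\prod_ib_i^*$.

The matrix (4) satisfies $U^*X=\operatorname{diag}(\sqrt{\delta_1^*},\dots,\sqrt{\delta_p^*})$. Therefore $U^*\in G$, $d_i(U^*)=\delta_i^*$ and $L_{U^*}=M$, so Proposition 1 yields (3). Finally, $b^*\in K$ means that $\mathbb P(\max_i\delta_i^*|Z_i|\le1)\ge1-\alpha$. Thus $0\le\lambda_0^{U^*}\le1$, and

$$\phi(U^*)\le\prod_{i=1}^pb_i^*\le\phi(U)\qquad\text{for every }U\in G.\qquad\square$$

**Proof (Proposition 2)** We first check that Lemma 1 is strict when $b\in(0,+\infty)^p$ and $w\ne0$. Since $f(-\sqrt2\,w)<f(0)$, there is $\eta>0$ such that $f(x-\sqrt2\,w)<f(x)$ on $[-\eta,\eta]^p$. Integration gives $F(a,\sqrt2\,w)<F(a,0)$ for every $a\in(0,\eta)^p$. With $A:=\sqrt2\,b-|R|$, identity (5) yields

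$$F(b,0)^2-F(b,w)^2=\mathbb E\left[F(A,0)-F(A,\sqrt2\,w)\right].$$

The integrand is nonnegative by Lemma 1, and it is positive when $A\in(0,\eta)^p$. This event says that $R$ belongs to a nonempty open set, so it has positive probability. Hence $F(b,w)<F(b,0)$.

Now let $U\in G$ satisfy $L_U\ne M$. Since $\varepsilon$ has a density, $W\ne0$ almost surely. As $b(U)\in K\subset(0,+\infty)^p$, the last inequality in (6) is strict. By continuity of $F(\cdot,0)$, we have $t\,b(U)\in K$ for some $t\in(0,1)$. Consequently

$$\phi(U^*)\le\prod_{i=1}^pb_i^*\le t^p\phi(U)<\phi(U),$$

and $U$ is not a minimiser. Every minimiser thus has $L_U=M$, and Proposition 1 gives its lasso. □

## References

Omar Al-Ghattas and David Gamarnik. The Gaussian Rogers–Shephard–Spingarn inequality. arXiv:2612.45918, 2026.

Theodore W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proceedings of the American Mathematical Society, 6(2):170–176, 1955.

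Jonathan Bennett, Anthony Carbery, Michael Christ, and Terence Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. Geometric and Functional Analysis, 17(5):1343–1415, 2008.

Herm Jan Brascamp and Elliott H. Lieb. Some inequalities for Gaussian measures and the long-range order of the one-dimensional plasma. In A. M. Arthurs, editor, Functional Integration and its Applications. Clarendon Press, 1975.

Dario Cordero-Erausquin, Galyna V. Livshyts, and Liran Rotem. Remarks on the Brascamp–Lieb inequality. arXiv:2610.34289, 2026.

Elliott H. Lieb. Gaussian kernels have only Gaussian maximizers. Inventiones Mathematicae, 102:179–208, 1990.

András Prékopa. On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum (Szeged), 34:335–343, 1973.

Gideon Schechtman, Thomas Schlumprecht, and Joel Zinn. On the Gaussian measure of the intersection. The Annals of Probability, 26(1):346–357, 1998.

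[TSC] Patrick J. C. Tardivel, Rémi Servien, and Didier Concordet. A powerful multiple testing procedure in linear Gaussian model. Preprint, HAL hal-01322077.

Patrick J. C. Tardivel, Rémi Servien, and Didier Concordet. Simple expressions of the LASSO and SLOPE estimators in low-dimension. Statistics, 2020. HAL hal-01755076.

Patrick J. C. Tardivel, Rémi Servien, and Didier Concordet. Powerful multiple testing procedures derived from hyperrectangular confidence regions having a minimal volume. Journal de la Société Française de Statistique, 162(1):2–21, 2021.

Robert Tibshirani. Regression shrinkage and selection via the lasso. Journal of the Royal Statistical Society, Series B, 58(1):267–288, 1996.
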